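# The Cost of Negative Values in Sampling for Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-negative vectors, an item can be drawn with probability proportional to its inner product with a query in constant time. We determine what such a draw costs when entries have both signs. We allow any index, of any size, whose draws share only the query and a freely readable header. For $n$ random sign vectors in dimension $d$ and a link function $f$, sampling in proportion to $f$ of the standardized inner product has three regimes. It takes $\Theta(d)$ bits of memory traffic, $\Theta(d/\log n)$ bits, or none, and we find the exact error thresholds between them. At arbitrarily small error, only mixtures of softmax links avoid the first regime. In particular, sampling in proportion to the positive part of the inner product with $O(1)$ probes needs $2^{\Omega(d)}$ space, even with total variation error $1/5$. We also prove that estimating the inner products by adding up independent votes needs $\Omega(nd/\log n)$ bits in total, nearly as many as a linear scan. For arbitrary real data, we give an exact sampler and a voting algorithm that match these bounds up to logarithmic factors. All lower bounds are unconditional.

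## 1 Introduction

Maximum Inner Product Search (MIPS) is the retrieval step of many recommender systems and large classifiers. A database $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d$ is known in advance, and a query $\mathbf w$ asks for

$$\operatorname*{argmax}_{j=1,\dots,n}\ c_j,\qquad c_j=\mathbf w^T\mathbf h_j .$$

Computing every score $c_j$ takes $O(nd)$ time.

Sampling offers a way around this cost. If all entries are non-negative, the method of Cohen and Lewis (1999), with alias tables (Walker, 1977), draws $j$ with probability proportional to $c_j$ in $O(1)$ time. Sampling-MIPS (Ding et al., 2019) keeps the constant time on signed data. It draws a pair $(j,t)$ in proportion to $|w_th_{jt}|$ and gives item $j$ the vote $\operatorname{sgn}(w_th_{jt})$. The expected votes are proportional to the scores, but the sampling probabilities are not. The number of draws needed grows with $S=\sum_{j,t}|w_th_{jt}|$, which can be far larger than $\sum_j|c_j|$.

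This leaves a basic question. Can a better index make signed data as cheap to sample as non-negative data?

In this paper we show that it cannot, and we determine the cost. Our lower bounds apply to every algorithm that has the architecture of Sampling-MIPS: it reads a header, and then makes independent draws from a table.

1. **The cost of a sample.** We determine it up to a constant factor, for every continuous link of at most exponential growth and every positive error other than two threshold values (Theorem 1).
2. **The cost of screening.** No voting scheme estimates the scores much faster than a linear scan (Theorem 2). Cheap draws find a weakly correlated maximizer no more often than uniform guesses do (Theorem 3).
3. **Matching algorithms.** Every real database has a representation in which $S\le3\sqrt d\sum_j|c_j|$ for all queries (Theorem 4). It also has a near-linear index that produces exact, independent samples in $O(d\log^4n)$ time each (Theorem 5).

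The main idea is that a cheap draw can *shift* the distribution of the sampled score, but cannot *reshape* it.

**Notations:** $H$ is the matrix with rows $\mathbf h_j$, and $\mathbf c=H\mathbf w$. We assume $n\ge d\ge2$. Logarithms are natural, $C$ denotes absolute constants, $\gamma$ is the standard normal law, and TV is total variation distance. For a law $\mu$ on $\{\pm1\}^d$, $D(\mu)$ is its relative entropy with respect to the uniform law.

## 2 Related Work

### 2.1 Sampling-based MIPS

Wedge sampling (Cohen and Lewis, 1999), diamond sampling (Ballard et al., 2015) and Sampling-MIPS all fit our model. Lorenzen and Pham (2020) compare the first two on non-negative inputs, and point out that their bound does not hold for signed inputs. These works analyze particular algorithms. We are not aware of an earlier lower bound for the whole class.

### 2.2 Samplers based on sketches and features

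Blanc and Rendle (2018) sample from a quadratic kernel with a tree, in $O(d^2\log n)$ time. Alman et al. (2020) use $\ell_1$ sketches (Indyk, 2006) to sample approximately in proportion to absolute inner products, in $\operatorname{poly}(d\log n)$ time. Algorithm 2 builds on both. It subsamples stored sketches, following Cherapanamjeri and Nelson (2020), and removes the remaining bias with a Bernoulli factory.

Algorithm 1 uses Lewis weights (Cohen and Peng, 2015). Its factor $\sqrt d$ is a constructive instance of the Kadec–Snobar bound on projection constants. Algorithm 3 is a discrete relative of positive random features for softmax (Choromanski et al., 2021). Opazo (2026) proves exponential lower bounds on non-negative features in attention, where the algorithm is a feature map rather than an arbitrary index.

### 2.3 Communication lower bounds

We use the standard translation from cell probes to communication (Miltersen et al., 1998). Chakrabarti and Regev (2012) proved the linear lower bound for Gap-Hamming by showing that inner products are anti-concentrated on large rectangles. Later developments include Rao and Yehudayoff (2022) and Sawettamalya and Yu (2026). Hadar et al. (2019) bound the average information that a protocol reveals about a correlation, and we borrow their device of shifting the correlation. Our setting also requires control of events of probability $1/n$, since a sampler chooses which item to report.

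The closest result is due to Montanaro (2019). In our terms, it shows that sampling in proportion to $c_j^2$ takes $\Omega(d)$ bits at some small constant error. Its hard database is described by $d$ bits, so the bound disappears once a header as large as that of Sampling-MIPS is allowed. Our $\Omega(d)$ bound tolerates a header holding a constant fraction of the database. We also treat general links, locate the exact error threshold, and find the intermediate regime $\Theta(d/\log n)$.

Among our tools, Lemma 1 is a measure decomposition in the spirit of Eldan (2020). Lemma 3 is a quantitative form of the Chakrabarti–Regev inequality. A Gaussian relative of it is the improved reverse hypercontractivity of Nakamura and Tsuji (2024).

## 3 Proposed Algorithms

Algorithms 1 and 2 apply to all real data and use real arithmetic. Algorithm 3 is for random sign data and attains the intermediate regime.

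### 3.1 Constant-time votes with bounded cancellation

Delete zero rows and restrict to the row space, so that $H$ has rank $d$. After an invertible change of coordinates that preserves the scores, we may write

$$\mathbf h_j=\ell_j\mathbf u_j,\qquad \|\mathbf u_j\|_2=1,\qquad \sum_j\ell_j\mathbf u_j\mathbf u_j^T=I. \tag{1}$$

Here $\ell_j>0$ are the $\ell_1$ Lewis weights (Cohen and Peng, 2015), and $\sum_j\ell_j=d$.

**Algorithm 1** Sampling-MIPS in landmark coordinates

*Pre-processing:*
1. Draw $N=O(d\log d)$ independent indices $j_1,\dots,j_N$ with probabilities $\ell_j/d$.
2. Set $\Gamma=\frac dN\sum_i\mathbf u_{j_i}\mathbf u_{j_i}^T$. Let $H'$ have columns $H\Gamma^{-1}\mathbf u_{j_i}$, and build their alias tables.

*Query:*

3. Set $w'_i=\frac dN\mathbf u_{j_i}^T\mathbf w$ and $S'=\sum_i|w'_i|\,\|H'\mathbf e_i\|_1$.
4. Make $B$ draws of Sampling-MIPS on $(H',\mathbf w')$. Return the vote totals times $S'/B$.

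### 3.2 Exact sampling with both signs

Place the items at the leaves of a binary tree of depth $\Delta=\lceil\log_2n\rceil$. A node with $m$ leaves stores $C\Delta^2(\min(m,d)+\Delta)$ independent vectors $\sum_jg_j\mathbf h_j$, where $j$ ranges over its leaves and the $g_j$ are standard Cauchy. An *estimate* at the node is the median of $|\mathbf w^T\mathbf y|$ over $C\Delta^3$ of its stored vectors $\mathbf y$, chosen afresh with replacement.

**Algorithm 2** Exact signed sampling

*Once per query:* compute $\mathbf w'$ as above and set $\zeta=2\|\mathbf w'\|_1$.

*Repeat until an index is returned:*
1. Walk down from the root, choosing each child in proportion to its estimate (uniformly if both estimates vanish). Let $j$ be the leaf reached, and $q_j$ the product of the branching probabilities used.
2. Set $\beta_j=|c_j|/(e\zeta)$. Continue with probability $\min(1,\beta_j/q_j)$, and otherwise restart.
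3. Return $j$ with probability $1/(2\alpha_j)$, where $\alpha_j=E\min(1,q_j/\beta_j)$ is an average over fresh estimates.

Section 6.1.9 implements step 3 without computing $\alpha_j$.

### 3.3 Softmax sampling with a short address

Fix $s\neq0$. Put $\alpha=2s^2/\log n$ and $\rho=\tanh(s/\sqrt d)/\alpha$.

**Algorithm 3** Sampling in proportion to $\exp(sc_j/\sqrt d)$

*Pre-processing:*
1. Draw $n^2$ sets $T\subseteq[d]$. Each includes every coordinate independently with probability $\alpha$, conditioned on $|T|\le2\alpha d$.
2. For each $T$ and each sign pattern $\mathbf w_T$, store an alias table for the weights $g_j(T)=\prod_{t\in T}(1+\rho w_th_{jt})$.

*Draw:* pick one of the sets uniformly and sample from the table for $(T,\mathbf w_T)$.

## 4 Mathematical Analysis

All proofs are in Section 6. Until Section 4.4, $H$ is uniform on $\{\pm1\}^{n\times d}$. Except in Theorem 3, $\mathbf w$ is uniform on $\{\pm1\}^d$ and independent of $H$.

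### 4.1 The model

**Definition 1.** *A sampler stores a header $A$ of $r$ bits and a table of $M$ cells of $b$ bits. Both are arbitrary functions of $H$. A draw knows $\mathbf w$, $A$ and fresh random coins. It adaptively probes at most $k$ cells, and outputs an index $J$ and a real vote $v$. Computation is free. The cost of the sampler is*

$$\kappa=L+r/n,\qquad L=k\,(b+\lceil\log_2M\rceil)+\lceil\log_2n\rceil .$$

Thus $L$ counts the bits in the addresses, the cell contents and the output index. The header is charged only for its size per item. It may hold column sums, a learned rotation, or a short code for every item. On sign data, Sampling-MIPS has cost $O(\log n)$. A randomly built index is covered by conditioning on its seed, since all draws use the same index.

### 4.2 What one draw can do

**Lemma 1.** *Every law $\mu$ on $\{\pm1\}^d$ is a finite mixture $\sum_\theta\pi_\theta\mu_\theta$ with $\operatorname{Cov}(\mu_\theta)\preceq2I$ for all $\theta$ and $\sum_\theta\pi_\theta D(\mu_\theta)\le2D(\mu)$.*

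In the next two lemmas, $X\sim\mu$ and $Y\sim\nu$ are independent sign vectors, $D=D(\mu)+D(\nu)$, and $Z=\langle EX,EY\rangle$.

**Lemma 2.** *Suppose both covariance matrices are at most $2I$. On an extended probability space there is a sum $W$ of $d$ independent fair signs such that*

$$E\big(\langle X,Y\rangle-Z-W\big)^2\le30D.$$

**Lemma 3.** *There is an absolute constant $C_0$ such that, for all $\mu,\nu$ and $|\lambda|\le1/8$,*

$$Ee^{\lambda\langle X,Y\rangle}\ \ge\ (\cosh\lambda)^d\exp(\lambda Z-C_0\lambda^2D).$$

By Lemmas 1 and 2, conditioning on a large rectangle essentially adds an independent shift to the inner product. Lemma 3 limits the size of that shift. For samplers this gives the following.

**Lemma 4.** *Consider a sampler of cost $\kappa$. Let $\eta\in(0,1)$ and $K=(\kappa+2)/\eta$. There is a set $\mathcal B(H)\subseteq[n]$ with $E|\mathcal B|\le\eta n$ for which the following holds, with $G=\{J\notin\mathcal B\}$. On an extended probability space,*

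$$c_J=W+Z+R,\qquad E[\mathbf 1_GR^2]\le60K,\qquad E[\mathbf 1_GZ^2]\le CK\log n,$$

*where $W$ is a sum of $d$ independent fair signs and is independent of $(Z,\mathbf 1_G)$. Moreover,*

$$E[\mathbf 1_G\,v\,c_J]\le C\sqrt{K\log n\cdot Ev^2}. \tag{2}$$

### 4.3 The cost of sampling and screening

**Definition 2.** *A link is a continuous function $f:\mathbb R\to[0,\infty)$ that is not identically zero and grows at most exponentially. Its target law is $P_f(j)\propto f(c_j/\sqrt d)$, taken to be uniform if all weights vanish. The error of a sampler is*

$$E_{H,\mathbf w}\operatorname{TV}\big(P(J\in\cdot\mid H,\mathbf w),\,P_f\big).$$

Let $\gamma_f$ be the probability law proportional to $f\,d\gamma$. Define

$$\varepsilon_f=\inf_\pi\operatorname{TV}(\gamma_f,\ \pi*\gamma),\qquad \varepsilon_f^0=\operatorname{TV}(\gamma_f,\gamma),$$

where $\pi$ ranges over probability laws on $\mathbb R$ and $*$ is convolution.

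**Theorem 1.** *Fix a link $f$ and $\varepsilon>0$. Let $n\ge d$ and $d/\log^2n\to\infty$.*

*(a) If $\varepsilon<\varepsilon_f$, the least cost of a sampler with error at most $\varepsilon$ is $\Theta(d)$.*

*(b) If $\varepsilon_f<\varepsilon<\varepsilon_f^0$, the least cost is $\Theta(d/\log n)$.*

*(c) If $\varepsilon>\varepsilon_f^0$, no header and no probes are needed.*

*The upper bounds use $O(1)$ probes, cells of $O(\log n)$ bits, and no header. Implied constants depend only on $f$ and $\varepsilon$.*

**Corollary 1.** *We have $\varepsilon_f=0$ if and only if $f(z)=\int e^{sz}\,d\pi(s)$ for a non-negative measure $\pi$. For $f(z)=\max(z,0)$ we have $\varepsilon_f>1/5$.*

*Consequently, in the regime of Theorem 1, suppose a sampler with $O(\log n)$-bit cells and an $o(nd)$-bit header draws in proportion to $\max(c_j,0)$ with error $1/5$. With $O(1)$ probes it needs $2^{\Omega(d)}$ cells. With $\operatorname{poly}(n)$ cells it needs $\Omega(d/\log n)$ probes.*

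The last bound is the number of probes needed to read a whole database vector. Every link that vanishes somewhere has $\varepsilon_f>0$, including $|z|$ and the link $z^2$ targeted by diamond sampling. For softmax at small error, the optimal table size with $O(1)$ probes is instead $2^{\Theta(d/\log n)}$.

A screening algorithm need not sample from any prescribed law. The next theorem allows arbitrary votes, biased or not.

**Theorem 2.** *Let $\mathbf x=\sum_{i=1}^Bv_i\mathbf e_{J_i}$ be the vote totals from $B$ independent draws of a sampler of cost $\kappa$, with $Ev^2<\infty$. If $E\|\mathbf x-\mathbf c\|_2^2\le\frac12E\|\mathbf c\|_2^2$, then*

$$B\kappa=\Omega(nd/\log n).$$

With votes scaled by $S/B$, Sampling-MIPS has mean squared error at most $S^2/B$. So $B=2n$ draws give this accuracy on non-negative data, and $B=2nd$ draws give it on sign data. By Theorem 2, no sampler reduces the total cost in the latter case by more than a factor $O(\log^2n)$.

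Ding et al. (2019) also use the draws directly as candidates, and compute the exact score of each. The next theorem covers that use.

**Theorem 3.** *Let $0<\rho\le1/10$. Choose $j^*$ uniformly, and obtain $\mathbf w$ from $\mathbf h_{j^*}$ by flipping each sign independently with probability $(1-\rho)/2$. With $\eta$ and $K$ as in Lemma 4, the probability that $B\le n$ draws include $j^*$ is at most*

$$\eta+\frac Bn\exp\!\Big(C\rho\sqrt{K\log n}+C\rho^2K\Big)+\frac C{n^2}.$$

For example, take $n=\operatorname{poly}(d)$ and $\rho=d^{-1/4}$. Then $j^*$ is the maximizer with high probability, and sampling in proportion to $|c_j|$ finds it in $O(n/d^{1/4})$ draws. Every sampler of cost $o(\sqrt d/\log n)$ needs $\Omega(n)$ draws.

### 4.4 Guarantees for arbitrary real data

In the next two theorems, the randomized pre-processing succeeds with probability at least $2/3$. When it does, the conclusions hold for all queries simultaneously.

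**Theorem 4.** *Algorithm 1 uses $O(nd\log d)$ space, $O(d^2\log d)$ time per query, and $O(1)$ further time per draw. It satisfies $H'\mathbf w'=\mathbf c$ and $S'\le3\sqrt d\,\|\mathbf c\|_1$. Its output $\mathbf x$ is unbiased, and*

$$E\|\mathbf x-\mathbf c\|_2^2\le9d\,\|\mathbf c\|_1^2/B.$$

**Theorem 5.** *Algorithm 2 uses $O(nd\log^3n)$ space, $O(d^2\log d)$ time per query, and $O(d\log^4n)$ further expected time per draw. If $\mathbf c\ne0$, its draws are independent and have law exactly $|c_j|/\|\mathbf c\|_1$.*

To obtain a law consistent with the ranking, subtract the mean row from the database and discard draws with a negative score. Half of the draws survive on average. They are distributed in proportion to $\max(c_j-\bar c,0)$, where $\bar c$ is the mean score.

## 5 Conclusion

For algorithms built from independent draws, negative values cost a factor of $d$ up to logarithms, both per sample and in the total work of voting. Softmax mixtures are the only links that can be sampled to arbitrary accuracy more cheaply, and the non-constant ones save exactly a factor of order $\log n$.

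These are lower bounds for sampling, not for every MIPS algorithm. They do not cover methods whose draws share many query-dependent probes outside the header, such as graph searches that carry state from step to step. Theorem 2 also concerns the accuracy of the vote totals, rather than only their order.

## 6 Supplementary Materials

### 6.1 Proofs

Norms without a subscript are Euclidean. For $X\sim\mu$ and $Y\sim\nu$, write

$$a_t=E[X_t\mid X_{<t}],\qquad b_t=E[Y_t\mid Y_{<t}],\qquad m=EX=Ea,\qquad m'=EY=Eb.$$

The chain rule and Pinsker's inequality give

$$\|m\|^2\le E\|a\|^2\le2D(\mu),\qquad \|m'\|^2\le E\|b\|^2\le2D(\nu). \tag{3}$$

In particular, $|Z|\le D\le2d$.

#### 6.1.1 Proof of Lemma 1

Let $F(\nu)=\|E_\nu X\|^2-4D(\nu)$. This function is continuous on the simplex of laws, so the convex hull of its graph is compact. Hence some finite decomposition of $\mu$, with positive weights, maximizes $\sum_\theta\pi_\theta F(\mu_\theta)$.

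Take a component $\nu$ and a unit eigenvector $u$ of its covariance, with eigenvalue $\sigma$. For small $\delta$, split $\nu$ evenly into

$$\nu_\pm(x)=\big(1\pm\delta\langle u,x-E_\nu X\rangle\big)\,\nu(x).$$

The means move by $\pm\delta\sigma u$, so their average squared norm grows by $\delta^2\sigma^2$. The average of $D$ grows by the average of $\operatorname{KL}(\nu_\pm\|\nu)$, which is $\delta^2\sigma/2+O(\delta^4)$. Maximality gives $\sigma^2\le2\sigma$.

Finally, (3) gives $F\le-2D$. Therefore

$$-2\sum_\theta\pi_\theta D(\mu_\theta)\ge\sum_\theta\pi_\theta F(\mu_\theta)\ge F(\mu)\ge-4D(\mu).\qquad\square$$

#### 6.1.2 Proof of Lemma 2

Given the past, $X_tY_t$ is a sign with mean $a_tb_t$. If it takes its more likely value, flip it with probability $|a_tb_t|/(1+|a_tb_t|)$, using fresh randomness. Call the result $\xi_t$. It is conditionally fair, so $W=\sum_t\xi_t$ has the required law.

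A flip has conditional probability $|a_tb_t|/2$. So the martingale $N=\sum_t(X_tY_t-\xi_t-a_tb_t)$ satisfies

$$EN^2\le2\sum_tE|a_tb_t|\le2D.$$

Since $\langle X,Y\rangle=W+N+\langle a,b\rangle$ and $E\langle a,b\rangle=Z$, it remains to bound the variance of $\langle a,b\rangle$. By independence,

$$\operatorname{Var}\langle a,b\rangle=\operatorname{tr}\big(\operatorname{Cov}(a)\operatorname{Cov}(b)\big)+\operatorname{Var}\langle m,b\rangle+\operatorname{Var}\langle a,m'\rangle. \tag{4}$$

For $s\le t$, the variable $a_s$ is a function of $X_{<t}$, so $\operatorname{Cov}(a_s,a_t)=\operatorname{Cov}(a_s,X_t)$. The vector $g=(\operatorname{Cov}(a_s,X_t))_t$ satisfies

$$\|g\|^2=\operatorname{Cov}(a_s,\langle g,X\rangle)\le\sqrt{2\operatorname{Var}(a_s)}\,\|g\|.$$

Consequently,

$$\|\operatorname{Cov}(a)\|_F^2\le2\sum_{s\le t}\operatorname{Cov}(a_s,X_t)^2\le4\sum_s\operatorname{Var}(a_s)\le8D(\mu).$$

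The same holds for $b$, so the trace in (4) is at most $8\sqrt{D(\mu)D(\nu)}\le4D$.

Next, write $\langle m,b\rangle=\langle m,Y\rangle-\langle m,Y-b\rangle$. The first term has variance at most $2\|m\|^2$. The second is a martingale sum with variance at most $\|m\|^2$. Hence

$$\operatorname{Var}\langle m,b\rangle\le(1+\sqrt2)^2\|m\|^2\le12D(\mu),$$

and likewise $\operatorname{Var}\langle a,m'\rangle\le12D(\nu)$. So (4) is at most $16D$. The lemma follows because $(4+\sqrt2)^2<30$. $\square$

#### 6.1.3 Proof of Lemma 3

Let $\rho=\tanh\lambda$. We build a joint law $Q$ one coordinate at a time. Given the past, multiply the product law of $(X_t,Y_t)$ by

$$1+\rho(X_t-a_t)(Y_t-b_t)\in[1/2,3/2].$$

This preserves both conditional marginals, so $Q$ has marginals $\mu$ and $\nu$. By Jensen's inequality,

$$\log Ee^{\lambda\langle X,Y\rangle}\ge\lambda E_Q\langle X,Y\rangle-\operatorname{KL}(Q\|\mu\times\nu). \tag{5}$$

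*The mean.* We first show that any functions $F(X)$ and $F'(Y)$ satisfy

$$|\operatorname{Cov}_Q(F,F')|\le|\rho|\sqrt{\operatorname{Var}F\cdot\operatorname{Var}F'}. \tag{6}$$

Write their martingale expansions as $F-EF=\sum_tu_t(X_{<t})(X_t-a_t)$ and $F'-EF'=\sum_tu'_t(Y_{<t})(Y_t-b_t)$. The summands remain martingale differences for the joint filtration under $Q$. Thus

$$\operatorname{Cov}_Q(F,F')=\rho\sum_tE_Q\big[u_tu_t'(1-a_t^2)(1-b_t^2)\big].$$

Since $\operatorname{Var}F=\sum_tE[u_t^2(1-a_t^2)]$, and similarly for $F'$, Cauchy–Schwarz gives (6).

By (3) and (6), $|E_Q\langle a,b\rangle-Z|\le|\rho|D$. Also,

$$E_Q[X_tY_t\mid\text{past}]=a_tb_t+\rho(1-a_t^2)(1-b_t^2).$$

As $\lambda\rho\ge0$, summing over $t$ and using (3) gives

$$\lambda E_Q\langle X,Y\rangle\ge\lambda Z+\lambda\rho\,(d-3D). \tag{7}$$

*The relative entropy.* Let $\phi(z)=(1+z)\log(1+z)-z$. By the chain rule, $\operatorname{KL}(Q\|\mu\times\nu)=\sum_tE_Q\Psi(a_t,b_t)$, where

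$$\Psi(a,b)=\sum_{x,y=\pm1}\frac{(1+ax)(1+by)}4\,\phi\big(\rho(x-a)(y-b)\big).$$

For $|z|\le1/2$ we have $|\phi|\le z^2$, $|\phi'|\le2|z|$ and $|\phi''|\le2$. So all second derivatives of $\Psi$ are $O(\rho^2)$ on $[-1,1]^2$. Its gradient vanishes at the origin, because $\Psi(-a,-b)=\Psi(a,b)$. Moreover, $\Psi(0,0)=\lambda\rho-\log\cosh\lambda$. Taylor's theorem and (3) give

$$\operatorname{KL}(Q\|\mu\times\nu)\le d(\lambda\rho-\log\cosh\lambda)+C\rho^2D.$$

Substitute this and (7) into (5), and use $|\rho|\le|\lambda|$. $\square$

#### 6.1.4 Proof of Lemma 4

*A tail bound.* Suppose random variables $Z,D$ satisfy $|Z|\le D\le2n$, and $E\exp(\lambda Z-C_0\lambda^2D)\le n$ for all $|\lambda|\le1/8$. We claim that

$$P\big(Z^2>C(D+1)\log n\big)\le4n^{-3}. \tag{8}$$

If $D\le64\log n$, then $Z^2\le64D\log n$. For each integer $i$ with $64\log n\le i\le2n$, put $\lambda_i=\sqrt{(\log n)/i}$. By Markov's inequality and a union bound, outside an event of probability $4n^{-3}$ we have

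$$\lambda_i|Z|-C_0\lambda_i^2D\le5\log n\quad\text{for all such }i.$$

When $D>64\log n$, take $i=\lceil D\rceil$. This proves (8).

*The exceptional rows.* Let $p_j(h\mid A)=2^dP(\mathbf h_j=h\mid A)$ and $\iota_j=\log p_j(\mathbf h_j\mid A)$. The rows are independent, so

$$\sum_jE\iota_j=\sum_jI(\mathbf h_j;A)\le I(H;A)\le r.$$

Also $P(\iota_j<-u)\le e^{-u}$, so $E\max(-\iota_j,0)\le1$. Set $\beta=(1+r/n)/\eta$ and $\mathcal B=\{j:\iota_j>\beta\}$. Then $E|\mathcal B|\le(r+n)/\beta=\eta n$.

*Conditioning on a draw.* Let $\omega$ be the coins. Let $\Pi$ list the probed addresses, their contents and $J$. We may assume that exactly $k$ probes are made, so $\Pi$ takes at most $2^L$ values. Put $V=(\omega,A,\Pi,\mathbf 1_G)$.

Given $(\omega,A)$, the inputs consistent with $V$ form a product set. The condition on $H$ is that the listed cells have the listed contents, and that $J$ has the listed status with respect to $\mathcal B$. The condition on $\mathbf w$ is that the algorithm, when given these contents, produces the listed addresses and $J$. Let $\pi_1$ and $\pi_2$ be the conditional probabilities of the two conditions.

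Given $V$, the vectors $\mathbf h_J$ and $\mathbf w$ are therefore independent. On $G$, their densities relative to the uniform law are at most $e^\beta/\pi_1$ and $1/\pi_2$. So their relative entropies sum to at most $\beta+\log\frac1{\pi_1\pi_2}$. The expectation of this logarithm is the conditional entropy of $(\Pi,\mathbf 1_G)$, which is at most $L+1$. Note that $\beta+L+1\le K$.

Apply Lemma 1 to both conditional laws. Draw the two component labels independently from their posteriors, and append them to $V$ to form $V^+$. Given $V^+$, the two vectors are still independent, and both covariances are at most $2I$. Let $m,m',D,Z$ refer to these conditional laws. Then $E[\mathbf 1_GD]\le2K$.

*The decomposition.* Apply Lemma 2 given $V^+$. The resulting $W$ has the same law for every value of $V^+$, so it is independent of $V^+$. With $R=c_J-W-Z$, we get $E[\mathbf 1_GR^2]\le60K$.

Lemma 3, applied given $V^+$, yields

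$$E\exp(\lambda Z-C_0\lambda^2D)\le\frac{Ee^{\lambda c_J}}{(\cosh\lambda)^d}\le\sum_j\frac{Ee^{\lambda c_j}}{(\cosh\lambda)^d}=n.$$

Now (8) and $|Z|\le d\le n$ give $E[\mathbf 1_GZ^2]\le CK\log n$.

*The vote.* The vote $v$ is a function of $(V,\mathbf w)$, and $E[c_J\mid V^+,\mathbf w]=\langle m,\mathbf w\rangle$. Furthermore,

$$E[\langle m,\mathbf w\rangle^2\mid V^+]\le Z^2+2\|m\|^2\le Z^2+4D.$$

Cauchy–Schwarz gives (2). $\square$

#### 6.1.5 Proof of Theorem 1 and Corollary 1

Normalize $f$ so that $\int f\,d\gamma=1$, and write $f_j=f(c_j/\sqrt d)$. Given $\mathbf w$, the scores are independent sums of $d$ fair signs. The central limit theorem and their sub-Gaussian tails give $Ef_j\to1$ and $Ef_j^2=O(1)$. Hence

$$E\sum_j|P_f(j)-f_j/n|=E\Big|1-\frac1n\sum_jf_j\Big|\to0. \tag{9}$$

*Lower bounds.* Suppose that, along a subsequence, there are samplers with error at most $\varepsilon$ and cost $o(d)$. Choose $\eta\to0$ so slowly that $K=o(d)$. Define a measure on $\mathbb R$ by

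$$\sigma_n(U)=E\sum_{j\notin\mathcal B}\min\big(P(J=j\mid H,\mathbf w),\ f_j/n\big)\,\mathbf 1\{c_j/\sqrt d\in U\}.$$

Given $H$, each score is still a sum of $d$ fair signs. So $E\sum_{j\in\mathcal B}f_j/n\le\eta Ef_1\to0$. Together with (9), this shows that $\sigma_n$ has mass at least $1-\varepsilon-o(1)$.

The measure $\sigma_n$ is dominated by $f$ times the law of $c_1/\sqrt d$, which converges weakly to $\gamma_f$. Passing to a subsequence, $\sigma_n$ converges weakly to a measure $\sigma\le\gamma_f$ of mass at least $1-\varepsilon$.

The measure $\sigma_n$ is also dominated by the law of $c_J/\sqrt d$ restricted to $G$. Passing to a further subsequence, the law of $Z/\sqrt d$ restricted to $G$ converges vaguely to a measure $\pi$ of mass at most one. Let $\psi$ be continuous with compact support. Then $E\psi(z+W/\sqrt d)$ converges, uniformly in $z$, to the function $\int\psi(z+y)\,d\gamma(y)$, which vanishes at infinity. Since $E[\mathbf 1_GR^2]=o(d)$, Lemma 4 gives

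$$E[\mathbf 1_G\,\psi(c_J/\sqrt d)]\to\int\psi\,d(\pi*\gamma).$$

Thus $\sigma\le\pi*\gamma$. Add mass at zero to make $\pi$ a probability law. Now $\gamma_f$ and $\pi*\gamma$ both dominate a measure of mass at least $1-\varepsilon$, so $\varepsilon_f\le\varepsilon$. This proves the lower bound in (a).

If the cost is $o(d/\log n)$, choose $\eta\to0$ with $K\log n=o(d)$. Then $E[\mathbf 1_GZ^2]=o(d)$, so $\pi$ is concentrated at zero and $\varepsilon_f^0\le\varepsilon$. This proves the lower bound in (b).

*Upper bounds.* An alias table with entries rounded to $O(\log n)$ bits has error $o(1)$. For (a), store one such table for each of the $2^d$ queries. For (c), output a uniform index. By (9), its error tends to $\frac12\int|f-1|\,d\gamma=\varepsilon_f^0$.

For (b), we analyze Algorithm 3. Since $d/\log^2n\to\infty$, we have $\rho\to0$, and the weights are positive. First let $T$ be freshly drawn, without the size restriction. Given $(T,\mathbf w)$, the weights $g_j(T)$ are independent, with mean $1$ and second moment $(1+\rho^2)^{|T|}$. Also,

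$$E(1+\rho^2)^{|T|}=(1+\alpha\rho^2)^d\le e^{s^2/\alpha}=\sqrt n.$$

Therefore

$$E\sum_j\Big|\frac{g_j(T)}{\sum_ig_i(T)}-\frac{g_j(T)}n\Big|=E\Big|1-\frac1n\sum_jg_j(T)\Big|\le n^{-1/4}.$$

Averaging over $T$ alone gives

$$E_T\,g_j(T)=\prod_t(1+\alpha\rho\,w_th_{jt})=\frac{e^{sc_j/\sqrt d}}{\cosh^d(s/\sqrt d)}.$$

So the output law is within $o(1)$, in expected $\ell_1$ distance, of the vector with entries $\frac1ne^{sc_j/\sqrt d-s^2/2}$.

Conditioning on $|T|\le2\alpha d$ changes this law by $o(1)$, because $\alpha d\to\infty$. Replacing the law of $T$ by $n^2$ independent copies changes an output law $(q_j)$ by at most $\sum_j\sqrt{q_j/n^2}\le n^{-1/2}$ in expectation. Fix copies for which the total expected distance is $o(1)$. They do not depend on $H$, so they are part of the algorithm. The table has $O(n^32^{2\alpha d})$ cells, and the cost is $O(d/\log n)$.

Now choose a finitely supported $\pi$ with $\operatorname{TV}(\gamma_f,\pi*\gamma)<\varepsilon$. Draw $s\sim\pi$ and run the sampler for $s$, using a uniform index when $s=0$. By (9), the error tends to

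$$\frac12\int\Big|f(z)-\int e^{sz-s^2/2}\,d\pi(s)\Big|\,d\gamma(z)=\operatorname{TV}(\gamma_f,\pi*\gamma).$$

*The corollary.* The density of $\pi*\gamma$ relative to $\gamma$ is the continuous function $\int e^{sz-s^2/2}d\pi(s)$. So every link that is a mixture of exponentials has $\varepsilon_f=0$. Conversely, if $\pi_i*\gamma\to\gamma_f$, then the $\pi_i$ are tight, and any limit point $\pi$ satisfies $\pi*\gamma=\gamma_f$.

For $f(z)=\max(z,0)$, we have $\gamma_f([0.2,2.2])=e^{-0.02}-e^{-2.42}>0.89$. Every $\pi*\gamma$ gives this interval mass at most $\gamma([-1,1])<0.69$. So $\varepsilon_f>1/5$, and the remaining claims follow from (a). $\square$

#### 6.1.6 Proof of Theorem 2

Let $\Lambda^2=E\|\mathbf x\|^2$, and note that $E\|\mathbf c\|^2=nd$. The hypothesis gives $\Lambda>0$ and

$$E\langle\mathbf x,\mathbf c\rangle\ge\tfrac12(\Lambda^2+nd/2)\ge\Lambda\sqrt{nd/2}.$$

Apply Lemma 4 with $\eta=1/8$. Since $E\sum_{j\in\mathcal B}c_j^2\le nd/8$, the rows in $\mathcal B$ contribute at most $\Lambda\sqrt{nd/8}$ to the left side.

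The draws are independent given $(H,\mathbf w)$, so

$$\Lambda^2=B\,Ev^2+B(B-1)\,E\big\|E[v\mathbf e_J\mid H,\mathbf w]\big\|^2\ge B\,Ev^2.$$

By (2), the other rows contribute $B\,E[\mathbf 1_Gvc_J]\le C\Lambda\sqrt{BK\log n}$. Hence $\sqrt{nd/8}\le C\sqrt{BK\log n}$, and $K=O(\kappa)$. $\square$

#### 6.1.7 Proof of Theorem 3

Keep $\mathcal B$, $\beta$, $\omega$ and $\Pi$ from Section 6.1.4, and fix $j$. Draw $H$ uniformly. Let $T$ contain each coordinate independently with probability $\rho$, and set $\mathbf w_T=\mathbf h_{j,T}$. Let $X$ and $Y$ be the restrictions of $\mathbf h_j$ and $\mathbf w$ to the other $d'$ coordinates. Consider two laws.

- Under $P_1$, the vector $Y$ is uniform and independent of $H$. This is the experiment of the theorem, given $j^*=j$.
- Under $P_0$, the $Y_t$ are conditionally independent with means $-\frac\rho{1-\rho}X_t$. After averaging over $T$, the query is uniform and independent of $H$.

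Their likelihood ratio is

$$\frac{dP_0}{dP_1}=\frac{e^{\lambda\langle X,Y\rangle}}{(\cosh\lambda)^{d'}},\qquad\tanh\lambda=-\frac\rho{1-\rho},\qquad|\lambda|\le\min(1/8,\,2\rho).$$

Let $U_0=(\omega,T,\mathbf h_{j,T},A)$ and $U=(U_0,\Pi,\mathbf 1\{j\in\mathcal B\})$. Under $P_1$, the product-set argument of Section 6.1.4 shows that $X$ and $Y$ are independent given $U$. Let $Z$ and $D$ refer to these conditional laws. By Lemma 3, the likelihood ratio of $U$ is at least

$$\exp(\lambda Z-C_0\lambda^2D). \tag{10}$$

Given $U_0$, the density of $X$ is $p_j(\mathbf h_j\mid A)/p_j^T$, where $p^T_j=2^{|T|}P(\mathbf h_{j,T}\mid A,T)$. Each of the events

$$p_j^T<n^{-3},\qquad P_1(U\mid U_0)<2^{-L-1}n^{-3}$$

has $P_1$-probability at most $n^{-3}$. Outside them, if $j\notin\mathcal B$, the same density bounds as before give

$$D\le\beta+L+1+6\log n\le7K.$$

Under $P_1$ and given $T$ alone, $X$ and $Y$ are independent and uniform. So Lemma 3 also gives $E_1\exp(\lambda'Z-C_0\lambda'^2D)\le1$ for all $|\lambda'|\le1/8$, and (8) applies.

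Thus, apart from a set of values of $U$ of $P_1$-probability at most $6n^{-3}$, the event $j\notin\mathcal B$ implies $D\le7K$ and $|Z|\le C\sqrt{K\log n}$. By (10),

$$P_1(J=j,\ j\notin\mathcal B)\le e^{C\rho\sqrt{K\log n}+C\rho^2K}\,P_0(J=j)+6n^{-3}.$$

The law of $J$ under $P_0$ does not depend on $j$, so $P_0(J=j)$ averages to $1/n$. Average over $j$, take a union bound over the $B$ draws, and add $P(j^*\in\mathcal B)\le\eta$. $\square$

#### 6.1.8 Proof of Theorem 4

Cohen and Peng (2015) show that $O(d\log d)$ rows, sampled by their $\ell_1$ Lewis weights and rescaled, preserve $\|H\mathbf w\|_1$ within a factor $1\pm\frac12$ for all $\mathbf w$, with probability at least $0.9$. In our notation,

$$\tfrac12\|\mathbf c\|_1\le\|\mathbf w'\|_1\le\tfrac32\|\mathbf c\|_1. \tag{11}$$

The matrix $\Gamma$ is an average of $N$ independent positive semidefinite matrices with mean $I$ and norm $d$. By the matrix Chernoff bound (Tropp, 2012), $\Gamma\succeq I/2$ except with probability $de^{-N/(8d)}\le0.1$.

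Assume both events. Then $H'\mathbf w'=H\Gamma^{-1}\Gamma\mathbf w=\mathbf c$. By (1) and Cauchy–Schwarz, $\|H\mathbf y\|_1\le\sqrt d\,\|\mathbf y\|$ for every $\mathbf y$. So each column of $H'$ has $\ell_1$ norm at most $2\sqrt d$, and (11) gives $S'\le3\sqrt d\,\|\mathbf c\|_1$.

The output is an average of $B$ independent vectors with mean $\mathbf c$ and norm $S'$, so its mean squared error is at most $S'^2/B$. The space is $O(nN)$, and computing $\mathbf w'$ takes $O(Nd)$ time. $\square$

#### 6.1.9 Proof of Theorem 5

*The estimates.* Let $\delta=1/(2\Delta)$. Consider a node with $m$ leaves, and let $z$ be the sum of $|c_j|$ over them. If $z=0$, every estimate is zero. Otherwise, for a random stored vector $\mathbf y$, the ratio $|\mathbf w^T\mathbf y|/z$ has distribution function $\frac2\pi\arctan$. Its values at $e^{-\delta}$ and $e^{\delta}$ lie at least $\delta/4$ below and above $1/2$.

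The stored vectors lie in a space of dimension at most $\min(m,d)$. There the sets $\{\mathbf y:|\mathbf w^T\mathbf y|\le u\}$ have VC dimension $O(\min(m,d))$. For a class of VC dimension $V$, a sample of size $O((V+\log n)/\delta^2)$ estimates all probabilities within $\delta/8$, except with probability $1/(20n)$ (Li et al., 2001). So with probability at least $0.9$, this accuracy holds at every node, for all $\mathbf w$ and $u$.

Assume this event and (11). By Hoeffding's inequality, each estimate lies in $[e^{-\delta}z,e^\delta z]$ with probability at least $1-1/(8\Delta)$.

*One round.* Fix $j$ with $c_j\ne0$. The number $q_j$ depends on at most $2\Delta$ estimates, which are all accurate with probability at least $3/4$. In that case the product telescopes, and since $\zeta\ge\|\mathbf c\|_1$,

$$q_j\ge e^{-2\delta\Delta}\,|c_j|/\|\mathbf c\|_1\ge\beta_j.$$

Hence $\alpha_j\in[3/4,1]$. A round reaches step 3 with index $j$ with probability $E\min(q_j,\beta_j)=\alpha_j\beta_j$. It therefore returns $j$ with probability exactly $\beta_j/2$, which is proportional to $|c_j|$. Since $\zeta\le3\|\mathbf c\|_1$, a round returns some index with probability at least $1/(6e)$.

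*Step 3.* A coin of bias $1-\alpha_j$ can be flipped by recomputing $q_j$ from fresh estimates. Huber (2016) shows that a coin of unknown bias $p\le1/4$ yields a coin of bias exactly $2p$, using $O(1)$ flips in expectation. So we have coins of bias $u=2(1-\alpha_j)$. Draw $i\ge0$ with probability $2^{-i-1}$, and accept if $i$ such coins all succeed. The acceptance probability is

$$\sum_{i\ge0}2^{-i-1}u^i=\frac1{2-u}=\frac1{2\alpha_j}.$$

*Resources.* A draw evaluates $O(1)$ paths in expectation, each in $O(d\Delta^4)$ time. Each level of the tree contains at most $n$ leaves in total, and there are fewer than $2n$ nodes. So $O(n\Delta^3)$ vectors are stored. Draws use fresh coins, and are therefore independent. $\square$
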